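\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title{Black-Box Boosting of Domain-Partitioning Hypotheses\\ from Inaccurate Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A domain-partitioning weak learner splits the domain into at most $C$ cells, some labeling of which beats random guessing by $\gamma$. The booster has to find that labeling from the weights of the two labels in each cell. The quantum algorithm QRealBoost of Bera, Bhatia, Chani and Chatterjee estimates these weights with relative error $\eps=O(\gamma^4/Q)$, where $Q$ is the sample complexity of the weak learner.

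We determine how far this requirement can be relaxed. We consider boosters, classical or quantum, that reach the data only through calls to the weak learner and through weight estimates with adversarial relative error $\eps\le1/2$. Their weights depend only on the label and the earlier partitions, and their output only on the partitions. When $\eps/\gamma$ exceeds an absolute constant, every such booster needs $C^{\Omega(\eps/\gamma)}$ calls to reach training error below $2/5$, even with unlimited estimates. The hard instance uses an unrestricted black-box weak learner and a training set of size $C^{O(\eps/\gamma)}/\gamma^3$.

We also give a booster that reaches training error $\eta\le1/2$ with $C^{O(\eps/\gamma)}\cdot O(\gamma^{-2}\log(1/\eta))$ calls. The exponent is therefore tight up to a constant factor for every $C\ge2$. For fixed $C$, polynomially many calls suffice in this model exactly when $\eps=O(\gamma\log(1/\gamma))$.
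\end{abstract}

\section{Introduction}

Boosting builds an accurate classifier by running a weak learner on reweighted versions of a training set. Some natural weak learners, such as clustering algorithms, return a partition of the domain and no predictions. RealBoost~\cite{SS99} handles them by computing the weights $W_+^j$ and $W_-^j$ of the two labels in each cell $j$ and predicting $\frac12\ln(W_+^j/W_-^j)$ there.

Bera, Bhatia, Chani and Chatterjee~\cite{BBCC} obtain their algorithm QRealBoost by replacing these exact sums with amplitude estimation. Most of their analysis concerns convergence in the presence of the resulting errors. It asks for relative error $\eps=O(1/(QT^2))$, where the weak learner uses $Q$ examples and has edge (or bias) $\gamma$, and $T=\Theta(\gamma^{-2}\log M)$ is the number of rounds on $M$ training points.

On an ideal device, accuracy can be bought with running time. A systematic error in the estimates cannot be removed by repetition. We therefore ask how much accuracy is needed at all. Once $\eps\gg\gamma$, the estimates need not show which label is in the majority in any cell of a weak hypothesis. It is then unclear whether boosting is possible, and at what cost.

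\subsection{Related Work}

\begin{table}[t]
\centering\small
\caption{Accuracy of the estimates and number of weak-learner calls for constant training error. The first four rows are as stated in the cited works. The last two refer to Definition~\ref{def:booster}, and $K$ is an absolute constant.}
\label{tab:compare}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
\hline
\textbf{Result} & \textbf{Weak hypotheses} & \textbf{Relative error} & \textbf{Calls}\\
\hline
Boost-by-majority~\cite{Fre95} & binary, labeled & no estimates needed & $O(\gamma^{-2})$\\
QAdaBoost~\cite{AM20} & binary, labeled & $O(1/(QT^2))$ & $\tilde O(\gamma^{-2})$\\
RealBoost~\cite{SS99} & $C$ unlabeled cells & $0$ & $O(\gamma^{-2})$\\
QRealBoost~\cite{BBCC} & $C$ unlabeled cells & $O(1/(QT^2))$ & $\tilde O(\gamma^{-2})$\\
\hline
Lower bound (this work) & $C$ unlabeled cells & $K\gamma\le\eps\le1/2$ & $C^{\Omega(\eps/\gamma)}$\\
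ShiftBoost (this work) & $C$ unlabeled cells & $\eps\le1/2$ & $C^{O(\eps/\gamma)}\cdot O(\gamma^{-2})$\\
\hline
\end{tabular}
\end{table}

The closest works are QRealBoost and its predecessor QAdaBoost, in which Arunachalam and Maity~\cite{AM20} modified AdaBoost to tolerate small multiplicative errors. The faster quantum boosters of Izdebski and de Wolf~\cite{IdW23} and of Abbas, Chen, Nguyen and de Wolf~\cite{ACNW25} do not estimate the error of a weak hypothesis. Like Freund's boost-by-majority~\cite{Fre95}, they rely on each hypothesis arriving with correctly oriented predictions. Lukianenko et al.~\cite{LPKD26} study boosting of noisy quantum classifiers, where the noise affects the hypotheses themselves.

Aslam and Decatur studied boosting with statistical queries~\cite{AD98a} and introduced statistical queries with relative error~\cite{AD98b}. In that setting the algorithm asks for as much accuracy as it needs. That accuracy of order $\gamma$ suffices to exploit an edge of $\gamma$ is folklore. Our results concern larger errors, for which we know of no earlier upper or lower bound depending on $\eps$.

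The classical lower bound on the number of calls is $\Omega(\gamma^{-2}\log(1/\eta))$ for error $\eta$~\cite{Fre95}. Exponential lower bounds are known for boosters with few parallel rounds~\cite{KL23,LWY24}, and label noise limits the accuracy of efficient black-box boosting~\cite{KS05,DIK21}. Here the booster is fully adaptive and the labels are noiseless. Table~\ref{tab:compare} summarizes the comparison.

\subsection{Our work}

We study \emph{$\eps$-boosters}, defined formally in Section~\ref{sec:model}. Such a booster may weight each training point by any function of its label and of its cells in the earlier partitions. It may run the weak learner on these weights, or learn their sum up to relative error $\eps$. It finally outputs any function of the partitions. This is the access that QRealBoost uses. Our main result is the following.

\begin{theorem}[Lower bound]\label{thm:lower}
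There are absolute constants $K,c>0$ with the following property. Let $C\ge2$ and $0<K\gamma\le\eps\le1/2$. Consider an $\eps$-booster that makes at most $C^{c\eps/\gamma}$ calls to the weak learner and any number of estimates. Then there are a training set of size $M\le C^{O(\eps/\gamma)}/\gamma^3$, a $(C,\gamma)$-weak learner that never fails, and valid answers to the estimates, for which the output has training error at least $2/5$ with probability at least $0.98$.
\end{theorem}

The errors in this theorem are systematic. Every estimate is the exact answer for one fixed distribution, whose probabilities are within a factor $1\pm\eps$ of uniform on the training set. Algorithm~\ref{alg:shift} shows that both the base and the exponent are right.

\begin{algorithm}[t]
\caption{The ShiftBoost algorithm.}\label{alg:shift}
\begin{algorithmic}[1]
\small
\Statex \textbf{Input:} A $(C,\gamma)$-weak learner, an error level $\eps\le1/2$, and a target $\eta$.
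\State \textbf{Initialize:} $r=1+\lfloor9\eps/\gamma\rfloor$, $\Delta=\operatorname{artanh}(\gamma/2)$, $\tau=r\Delta$, and $F\equiv0$.
\For{$t=1$ to $T=\lceil8\cdot3^r\gamma^{-2}\ln(3/\eta)\rceil$}
  \State Choose $o\in\{-1,+1\}$ uniformly. Start a tree whose root is the whole domain.
  \For{$i=0$ to $r-1$, and each region $R$ at depth $i$}
    \State Run the weak learner with weights $\I[x\in R]\,e^{-y(F(x)+oi\Delta)}$.
    \State Split $R$ into its intersections with the returned cells.
  \EndFor
  \For{each leaf $R$}
    \State Estimate $W_y(R)=\frac1M\sum_{l:\,x_l\in R,\ y_l=y}e^{-yF(x_l)}$ for $y=\pm1$, obtaining $\tilde W_y(R)$.
    \State If $\tilde W_o(R)\ge e^{3\tau/2}\,\tilde W_{-o}(R)$, add $o\tau/2$ to $F$ on $R$.
  \EndFor
\EndFor
\State \textbf{Output:} $H=\sign(F)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence of ShiftBoost]\label{thm:upper}
Let $C\ge2$, $0\le\eps\le1/2$ and $0<\gamma,\eta\le1/2$. For every training set and every $(C,\gamma)$-weak learner, the $\eps$-booster in Algorithm~\ref{alg:shift} has training error below $\eta$ with probability at least $2/3$. It makes
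\[
N=O\!\left((3C)^{\lfloor9\eps/\gamma\rfloor}\cdot\frac{\log(1/\eta)}{\gamma^2}\right)
\]
calls to the weak learner and $O(CN)$ estimates.
\end{theorem}

Taking $\eta=1/M$ gives zero training error. For $\eps<\gamma/9$ this takes $O(\gamma^{-2}\log M)$ calls, as with exact weights. Since $3C\le C^3$, the two theorems locate the limit of efficient boosting.

\begin{corollary}\label{cor:threshold}
Let $\eps=\eps(C,\gamma)\le1/2$. There are $\eps$-boosters with $\mathrm{poly}(C,1/\gamma)$ calls that reach training error $1/3$ with probability $2/3$, for all training sets and all $(C,\gamma)$-weak learners, if and only if
\[
\eps=O\!\left(\gamma+\gamma\,\frac{\log(1/\gamma)}{\log C}\right).
\]
\end{corollary}

Theorem~\ref{thm:lower} does not apply to algorithms that inspect individual training points or pay for more accurate estimates. Its weak learner sees the whole reweighted distribution, and we do not bound its running time or VC-dimension. The training set is large, and Section~\ref{sec:complexity} shows that it has to be.

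\subsection{Techniques}

\begin{itemize}
\item \textbf{Hiding the imbalance.} We divide the training set into blocks whose labels are balanced to within $\eps$. The imbalances depend on a secret array of signs. All estimates can then be answered as if every block were exactly balanced.

\item \textbf{Answering without the secret.} The weak learner could still leak the secret through its choice of partition. We show that for every reweighting, either a single partition has an edge for all but a $C^{-\Omega(\eps/\gamma)}$ fraction of the secrets, or much of the weight lies on a tiny set. In the second case the weak learner gives away the labels on that set, a familiar device in black-box lower bounds~\cite{Fre95}.

\item \textbf{Duality and prediction.} Two cells must already achieve an exponentially small failure probability. We use the minimax theorem over dense distributions, as in Nisan's proof of the hard-core lemma~\cite{Imp95}. If no partition works, we obtain smooth functions that predict each coordinate of a block from the others. They keep working after many coordinates are erased, which forces the weight onto a tiny set. One step bounds the inner product of two independent high-entropy vectors, a theme of work on gap-Hamming distance~\cite{CR12}.

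\item \textbf{Making the imbalance visible.} The algorithm grows a tree of weak hypotheses, as in~\cite{KM99,MM02}. It cannot balance the labels at each node, as in~\cite{KS05}, because it cannot measure them well enough. It shifts the weights by a fixed amount per level instead. After $O(\eps/\gamma)$ levels a small part of the domain has a visible imbalance. The algorithm predicts there and abstains elsewhere, as in~\cite{SS99}.
\end{itemize}

\section{Preliminaries}

\subsection{Domain-partitioning weak learners}

A training set is a list $(x_1,y_1),\dots,(x_M,y_M)$ of distinct points of a domain $\mathcal X$ with labels in $\{-1,+1\}$. The training error of a classifier is the fraction of these points that it mislabels. A partition is a map $h:\mathcal X\to[C]$. Given a distribution $P$ on the training set, let $W_y^j$ be the probability of cell $j$ and label $y$. The partition has \emph{edge} $\gamma$ under $P$ if
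\[
\sum_{j=1}^C\bigl|W_+^j-W_-^j\bigr|\ge2\gamma .
\]
Equivalently, some labeling $\beta:[C]\to\{-1,+1\}$ satisfies $\E_P[y\,\beta(h(x))]\ge2\gamma$, so its error is at most $\frac12-\gamma$.

A \emph{$(C,\gamma)$-weak learner} takes any such $P$ and returns a partition that has edge $\gamma$ with probability at least $2/3$. It does not return $\beta$. A learner that works from classical or quantum examples of $P$ is a special case.

\subsection{Boosting from estimated weights}\label{sec:model}

Suppose that partitions $h_1,\dots,h_t$ have been produced. A \emph{filter} is a nonnegative function $\omega(h_1(x),\dots,h_t(x),y)$. We write $\omega_i$ for its value on $(x_i,y_i)$.

\begin{definition}\label{def:booster}
An \emph{$\eps$-booster} knows $C,\gamma,\eps,M$ and adaptively performs the following operations on classically specified filters.
\begin{enumerate}
\item A \emph{call} runs the weak learner on the distribution proportional to $(\omega_i)_i$. The answer becomes $h_{t+1}$. The booster may use it in later filters but is not shown its values. If all $\omega_i$ vanish, $h_{t+1}$ is constant.
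\item An \emph{estimate} returns an adversarially chosen $\tilde W$ with $|\tilde W-W|\le\eps W$, where $W=\frac1M\sum_i\omega_i$.
\end{enumerate}
After $N$ calls it outputs a classifier that is a function of $(h_1(x),\dots,h_N(x))$. Its internal computation is unrestricted and may be randomized or quantum.
\end{definition}

The weights of QRealBoost are filters, its partition weights are estimates, and its Laplace correction is post-processing. So it fits this definition when its subroutines succeed and its weak learner receives normalized weights. None of our proofs relies on its analysis.

\section{Lower bound for boosting}

\subsection{Explanation of the construction}

\subsubsection{The hidden imbalance}

Fix a sufficiently small absolute constant $\rho>0$ and set
\[
\theta=\frac1{\lfloor1/(3000\gamma)\rfloor},\qquad
k=\Bigl\lfloor\frac{\eps}{10\theta}\Bigr\rfloor,\qquad
q=\lfloor C/2\rfloor,\qquad \ell=\ln(2q),\qquad L=\rho k\ell .
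\]
By taking $K$ large we may assume that $k$ is as large as we wish in terms of $\rho$. Then $3000\gamma\le\theta\le6000\gamma$ and $e^L=C^{\Theta(\eps/\gamma)}$. Let
\[
n=\begin{cases}\lceil\rho k^2/\ell\rceil&\text{if }\ell\le k^{1/3}\quad\text{(few cells)},\\ \lfloor k/2\rfloor&\text{if }\ell>k^{1/3}\quad\text{(many cells)}.\end{cases}
\]
A \emph{type} is an element $g=(z,\sigma)$ of $\G=[q]^n\times\{-1,+1\}^n$. A \emph{secret} is an array $s\in\{-1,+1\}^{n\times q}$. The density of a set of types or secrets is its measure under the uniform distribution.

Let $\phi$ be the odd function with derivative $\phi'(u)=\max\{0,\min\{1,\,2-2|u|/k\}\}$. It is the identity on $[-k/2,k/2]$, it satisfies $|\phi|\le k$, and $4k\phi$ maps integers to integers. Define
\[
b_s(z,\sigma)=\phi\Bigl(\sum_{i=1}^ns_{i,z_i}\sigma_i\Bigr).
\]
A block of type $g$ will have average label $\theta b_s(g)$. In the next claim, $\mu$ describes how a filter weights the types, and $a$ describes how it favors one label over the other. The proof is in Appendix~\ref{app:dichotomy}.

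\begin{claim}\label{clm:dichotomy}
There is a nonempty family $\B$ of subsets of $\G$, each of density at most $e^{-L}$, with $\ln|\B|\le(kC)^{O(1)}$, such that for every distribution $\mu$ on $\G$ and every $a:\G\to\mathbb R$ at least one of the following holds.
\begin{enumerate}
\item[(i)] Some $B\in\B$ has $\mu(B)\ge1/3$.
\item[(ii)] There are $i\in[n]$ and $f:\G\to[-1,1]$ such that all but an $e^{-L}$ fraction of the secrets satisfy
\begin{equation}\label{eq:test}
\sum_{j=1}^q\Bigl|\E_\mu\bigl[\I[z_i=j]\cdot f\cdot(a+b_s)\bigr]\Bigr|\ge\frac1{200}.
\end{equation}
\end{enumerate}
\end{claim}

\subsubsection{The training set and the estimates}

Let $m=\lceil e^L(3\ln|\B|+4L/\gamma^2)\rceil$. Fix types $g_1,\dots,g_m$ such that every $B\in\B$ contains $g_v$ for at most $2me^{-L}$ indices $v$. Such a list exists, because by the Chernoff bound independent uniform types fail with probability at most $|\B|\exp(-me^{-L}/3)<1$.

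For a secret $s$, the training set has $m$ blocks. Block $v$ contains
\[
\frac{4k}{\theta}\bigl(1+y\theta b_s(g_v)\bigr)
\]
points with label $y$, for $y=\pm1$. These numbers are positive integers, and $|\theta b_s|\le\eps/10$. The total size $M=8km/\theta\le C^{O(\eps/\gamma)}/\gamma^3$ does not depend on $s$.

Every partition that we return will be a function of the pair $(v,y)$. Hence so is every filter. We answer an estimate with
\begin{equation}\label{eq:null}
\tilde W=\frac1{2m}\sum_{v,y}\omega(v,y).
\end{equation}
The true value is $W=\frac1{2m}\sum_{v,y}\omega(v,y)(1+y\theta b_s(g_v))$. Thus $|\tilde W-W|\le\eps\tilde W/10\le\eps W$, and the answer is valid.

\subsubsection{The weak learner}

The following claim turns Claim~\ref{clm:dichotomy} into partitions. It is proved in Appendix~\ref{app:candidate}. For a distribution $\nu$ on $[m]\times\{-1,+1\}$, let $\nu_s$ be the distribution proportional to $\nu(v,y)(1+y\theta b_s(g_v))$.

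\begin{claim}\label{clm:candidate}
There is a randomized rule, not depending on $s$, that maps each $\nu$ to a partition $h_\nu$ of $[m]\times\{-1,+1\}$ into at most $C$ cells, with the following properties.
\begin{enumerate}
\item[(a)] At most $3me^{-L}$ blocks are \emph{split}, meaning that $h_\nu(v,+1)\ne h_\nu(v,-1)$.
\item[(b)] With probability at least $1-2e^{-L}$ over a uniform secret and the coins of the rule, $h_\nu$ has edge $\gamma$ under $\nu_s$.
\end{enumerate}
\end{claim}

The weak learner for the secret $s$ acts as follows. Given a distribution $P$ on the training set, it finds the unique $\nu$ for which $\nu_s$ is the law of $(v,y)$ under $P$, and draws $h_\nu$. It returns $h_\nu$ if this partition has edge $\gamma$ under $P$. Otherwise it returns the partition by labels. It therefore never fails. When $P$ comes from a filter $\omega$, the distribution $\nu$ is proportional to $\omega$, whatever the secret is.

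\subsection{Proof of Theorem~\ref{thm:lower}}

Choose $c$ so that $C^{c\eps/\gamma}\le e^L/100$. Let the booster make at most $N\le e^L/100$ calls, and choose $s$ uniformly.

Consider the \emph{ideal run}, in which each estimate is answered by~\eqref{eq:null} and each call by $h_\nu$ with $\nu$ proportional to $\omega$. Viewed as a sequence of functions of $(v,y)$, this run is independent of $s$. Couple it with the real run by using the same coins. The two runs agree unless some $h_\nu$ in the ideal run lacks edge $\gamma$ under $\nu_s$. By Claim~\ref{clm:candidate}(b), this has probability at most $2Ne^{-L}\le0.02$.

By Claim~\ref{clm:candidate}(a), at most $3Nme^{-L}\le0.03m$ blocks are ever split in the ideal run. On each other block the output classifier is constant, so it mislabels at least a $0.45$ fraction of that block. All blocks have the same size, so the training error is at least $0.97\cdot0.45>2/5$. Finally, fix a secret for which the runs agree with probability at least $0.98$. \qed

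\section{A matching algorithm for boosting}

\subsection{Explanation of ShiftBoost (Algorithm~\ref{alg:shift})}

We describe a round with $o=+1$. The other case follows by negating $F$ and all labels. Let $W_\pm(R)$ be the weights at the start of the round, and let
\[
Z=W_+(\mathcal X)+W_-(\mathcal X)=\frac1M\sum_ie^{-y_iF(x_i)} .
\]
The training error of $\sign(F)$ is at most $Z$. For a shift $u$, define the \emph{excess} and the \emph{mass} of a region by
\[
\Phi_u(R)=W_+(R)e^{-u}-W_-(R)e^{u},\qquad \Lambda_u(R)=W_+(R)e^{-u}+W_-(R)e^{u}.
\]
Positive excess means that $W_+(R)>e^{2u}W_-(R)$. Write $\Phi_u^+=\max\{\Phi_u,0\}$. The first claim says that a successful call lets us raise the shift and keep half of the excess. The second says that at shift $\tau$ the estimates are accurate enough to use it. Both are proved in Appendix~\ref{app:upper}.

\begin{claim}\label{clm:excess}
Suppose that $\Phi_u(R)\ge0$. Let $R_1,\dots,R_C$ be the parts of $R$ under a partition that has edge $\gamma$ for the weights $\I[x\in R]e^{-y(F(x)+u)}$. Then
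\[
\sum_j\Phi^+_{u+\Delta}(R_j)\ge\frac12\Phi_u(R)+\frac\gamma2\Lambda_u(R).
\]
\end{claim}

\begin{claim}\label{clm:leaf}
For all valid estimates, processing a leaf $R$ decreases $Z$ by at least $\frac\tau2\Phi_\tau^+(R)$.
\end{claim}

\subsection{Proof of correctness}

With probability at least $1/2$ we have $W_o(\mathcal X)\ge W_{-o}(\mathcal X)$. Condition on this and assume $o=+1$, so that $\Phi_0(\mathcal X)\ge0$. Let $Y_i$ be the sum of $\Phi^+_{i\Delta}(R)$ over the regions at depth $i$. Each call succeeds with probability at least $2/3$, so Claim~\ref{clm:excess} gives
\[
\E[Y_1]\ge\gamma Z/3\qquad\text{and}\qquad\E[Y_{i+1}]\ge\E[Y_i]/3 .
\]
Hence $\E[Y_r]\ge\gamma3^{-r}Z$. By Claim~\ref{clm:leaf} and $\tau\ge\gamma/2$, the round decreases $Z$ by at least $\gamma Y_r/4$. For the other choice of $o$, the same claim shows that $Z$ does not increase.

Each round therefore multiplies $\E[Z]$ by at most $1-\gamma^23^{-r}/8$. Initially $Z=1$, so after $T$ rounds $\E[Z]\le\eta/3$. By Markov's inequality, $Z<\eta$ with probability at least $2/3$.

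\subsection{Complexity Analysis}\label{sec:complexity}

A round makes $\sum_{i<r}C^i\le2C^{r-1}$ calls and $2C^r$ estimates. Multiplying by $T$ completes the proof of Theorem~\ref{thm:upper}. \qed

\medskip
On small training sets a different booster is cheaper. It maintains the common refinement of all partitions. A cell contains both labels exactly when both of its estimated weights are nonzero, and then these estimates determine $\frac12\ln(W_+/W_-)$ to within $O(\eps)$. The booster calls the weak learner on such a cell with weights $e^{-yu}$, for $O(1+\eps/\gamma)$ shifts $u$ spaced $\gamma$ apart. For one of them the weighted average label has magnitude at most $\gamma$, so a partition with edge $\gamma$ must divide the cell. Fewer than $M$ divisions are possible. Thus $O(M(1+\eps/\gamma))$ expected calls give zero training error, and Theorem~\ref{thm:lower} can only hold with $M\ge C^{\Omega(\eps/\gamma)}$.

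\section{Conclusions}

For boosters with the access of QRealBoost, relative error below $\gamma/9$ in the partition weights costs only a constant factor in the number of calls. Larger errors, up to $1/2$, can still be tolerated, and the worst-case price is exponential in $(\eps/\gamma)\log C$. This price comes from the missing cell labels, since boost-by-majority uses labeled hypotheses without any estimates.

The constants in our two exponents are far apart, and we have not tried to optimize them. We also leave open whether the lower bound persists for weak learners of small VC-dimension or small sample complexity.

\appendix
\section{Proofs}

\subsection{Two standard entropy inequalities}

For a random variable $X$ on a finite set, $\KL(X)$ denotes the relative entropy of its law with respect to the uniform distribution, in nats. Matrix norms are operator norms.

\begin{fact}[Shearer's inequality]\label{fact:shearer}
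Let $X\in\{-1,+1\}^d$ be random. Let $I\subseteq[d]$ be an independent random set containing each index with probability at most $\beta$. Then $\E_I\KL(X_I)\le\beta\KL(X)$.
\end{fact}
\begin{proof}
Let $\delta_l\ge0$ be $\ln2$ minus the entropy of $X_l$ given $X_1,\dots,X_{l-1}$. Then $\KL(X)=\sum_l\delta_l$. Since conditioning reduces entropy, $\KL(X_I)\le\sum_{l\in I}\delta_l$.
\end{proof}

\begin{fact}\label{fact:quad}
For random $X\in\{-1,+1\}^d$ and positive semidefinite $A$,
\[
\E[X^\top AX]\le2\tr A+4\|A\|\KL(X).
\]
\end{fact}
\begin{proof}
We use Gaussian linearization, as in~\cite{HKZ12}. Scale so that $\|A\|=1/4$. For uniform $X'$ and an independent standard Gaussian vector $G$,
\[
\E\,e^{X'^\top AX'}=\E\,e^{\sqrt2\langle A^{1/2}G,X'\rangle}\le\E\,e^{G^\top AG}=\det(\mathrm{Id}-2A)^{-1/2}\le e^{2\tr A}.
\]
Now apply the Gibbs inequality $\E f(X)\le\KL(X)+\ln\E e^{f(X')}$.
\end{proof}

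\subsection{Proof of Claim~\ref{clm:dichotomy} (a common test or a tiny set)}\label{app:dichotomy}

\paragraph{Many cells.}
Here $n\le k/2$, so $b_s(z,\sigma)=\sum_is_{i,z_i}\sigma_i$. For sets $H_1,\dots,H_n\subseteq[q]$, each of size at most $\sqrt q$, put into $\B$ the set of types with $z_i\in H_i$ for at least $n/4$ indices $i$. Then $|\B|\le2^{nq}$. Each such set has density at most $2^nq^{-n/8}\le e^{-L}$, because $\ell>k^{1/3}$ is large and $\rho$ is small.

Given $\mu$, let $H_i=\{j:\mu(z_i=j)>q^{-1/2}\}$. Suppose that $\mu(z_i\in H_i)\ge1/2$ for all $i$. Then the fraction of indices with $z_i\in H_i$ has mean at least $1/2$. It is therefore at least $1/4$ with probability at least $1/3$, which gives (i).

Otherwise fix $i$ with $\mu(z_i\notin H_i)>1/2$. Let $f=\sigma_i$ and $p_j=\mu(z_i=j)$. The $j$th term of~\eqref{eq:test} is $|p_js_{i,j}+A_j|$, where $A_j$ does not depend on row $i$ of $s$. Condition on the other rows. The term is at least $p_j$ when $s_{i,j}=\sign(A_j)$, with $\sign(0)=1$, and these events are independent with probability $1/2$. We have $\sum_{j\notin H_i}p_j>1/2$ and $\sum_{j\notin H_i}p_j^2\le q^{-1/2}$. By Hoeffding's inequality, the sum in~\eqref{eq:test} is at least $1/8$ except with probability $e^{-\sqrt q/32}$. For large $\ell$ we have $\sqrt q/32\ge\ell^4\ge L$, which gives (ii).

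\paragraph{Few cells.}
Call a distribution $\pi$ on secrets \emph{flat} if $\pi(s)\le e^L2^{-nq}$ for all $s$. Write $\chi_i=s_{i,z_i}$ for $i\in[n]$, and $\chi_0=1$. For distributions $\pi_0,\dots,\pi_n$ on secrets, define functions of $g=(z,\sigma)$ by
\begin{equation}\label{eq:psi}
\psi_i(g)=\E_{\pi_i}[\chi_ib_s(g)]-\E_{\pi_i}[\chi_i]\cdot\E_{\pi_0}[b_s(g)],\qquad
\Psi(g)=\frac1n\sum_{i=1}^n|\psi_i(g)| .
\end{equation}
We need the following claim, which is proved in Appendix~\ref{app:small}.

\begin{claim}\label{clm:small}
If $\ell\le k^{1/3}$ and $\pi_0,\dots,\pi_n$ are flat, then $\{\Psi\le1/20\}$ has density at most $e^{-L}$.
\end{claim}

We first define $\B$. Take any flat $\pi_0,\dots,\pi_n$. By Hoeffding's inequality and a union bound over $\G$, each $\pi_i$ can be replaced by the empirical distribution of a list of $O(k^2\ln|\G|)$ secrets, so that for every $g$ the quantity $\E_{\pi_i}[\chi_ib_s(g)]$ changes by at most $1/200$ and $\E_{\pi_i}[\chi_i]$ changes by at most $1/(200k)$. The resulting function $\hat\Psi$ satisfies $|\hat\Psi-\Psi|\le3/200<1/60$. Put $B=\{\hat\Psi\le1/30\}$ into $\B$. Then
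\[
\{\Psi\le1/60\}\subseteq B\subseteq\{\Psi\le1/20\},
\]
so $B$ has density at most $e^{-L}$. Counting the lists gives $\ln|\B|=O(n^2qk^2\ln|\G|)\le(kC)^{O(1)}$.

Now fix $\mu$ and $a$. The flat distributions form a compact convex set. For each $i\in\{0,\dots,n\}$, the minimax theorem gives
\[
\max_{f:\G\to[-1,1]}\ \min_{\pi\text{ flat}}\ \E_\pi\E_\mu[f\chi_i(a+b_s)]
=\min_{\pi\text{ flat}}\ \E_\mu\bigl|\E_\pi[\chi_i(a+b_s)]\bigr| .
\]

Suppose that this value is at least $1/200$ for some $i$, and take an optimal $f$. The secrets with $\E_\mu[f\chi_i(a+b_s)]<1/200$ have density below $e^{-L}$, since otherwise the uniform distribution on them would be flat. For fixed $s$, the sign $\chi_i$ depends only on $z_i$. The triangle inequality therefore gives (ii), with any index if $i=0$.

Otherwise all the values are below $1/200$. Let $\pi_0,\dots,\pi_n$ be minimizers. The terms involving $a$ cancel in the identity
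\[
\psi_i=\E_{\pi_i}[\chi_i(a+b_s)]-\E_{\pi_i}[\chi_i]\cdot\E_{\pi_0}[a+b_s].
\]
Hence $\E_\mu\Psi<1/100$. Markov's inequality gives $\mu(\Psi\le1/60)\ge2/5$, and (i) follows. \qed

\subsection{Proof of Claim~\ref{clm:small} (the exceptional set is tiny)}\label{app:small}

In this proof, constants in $O(\cdot)$ are absolute and do not depend on $\rho$. Put $V=1+L/\sqrt q$. For large $k$ we have $L\ge1$ and $n\le2\rho k^2/\ell$. Since $\ell^2/k\le k^{-1/3}\le\rho$ and $\ell^3/\sqrt q$ is bounded, we also have
\begin{equation}\label{eq:params}
\frac{LV}{n}\le\frac{\ell^2}{k}+\frac{\rho\ell^3}{\sqrt q}=O(\rho).
\end{equation}

Suppose that the claim fails, and let $(z,\sigma)$ be uniform on $\{\Psi\le1/20\}$. Then $\KL(z,\sigma)\le L$. We will fix a value of $z$ given which $\KL(\sigma)\le4L$, and then contradict this by predicting many coordinates of $\sigma$ from the rest.

\paragraph{Step 1: fixing $z$.}
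Let $p_{ij}=\Pr[z_i=j]$, and call $(i,j)$ \emph{heavy} if $p_{ij}>4/\sqrt q$. We have
\[
L\ge\sum_i\KL(z_i)=\sum_{i,j}\Bigl(p_{ij}\ln(qp_{ij})-p_{ij}+\frac1q\Bigr).
\]
Every summand is nonnegative, and a heavy pair contributes at least $p_{ij}\ln(4\sqrt q/e)\ge p_{ij}\ell/2$. Let $J=J(z)$ be the set of $i$ for which $(i,z_i)$ is not heavy. Then $\E[n-|J|]\le2L/\ell=2\rho k$.

For $0\le i\le n$, let $K_i(z)$ be $\KL(\chi_J)$ when $z$ is fixed and $s\sim\pi_i$. Here $\chi_J=(s_{l,z_l})_{l\in J}$. Over the choice of $z$, each entry of $s$ appears in $\chi_J$ with probability at most $4/\sqrt q$. Flatness gives $\KL(s)\le L$, so $\E K_i\le4L/\sqrt q$ by Fact~\ref{fact:shearer}. The chain rule also gives $\E_z\KL(\sigma\mid z)\le L$.

By Markov's inequality, some $z$ in the support satisfies
\begin{equation}\label{eq:goodz}
\KL(\sigma\mid z)\le4L,\qquad n-|J|\le8\rho k,\qquad K_0+\frac1n\sum_{i=1}^nK_i\le\frac{32L}{\sqrt q}.
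\end{equation}
Fix this $z$, and from now on give $\sigma$ its conditional law. For small $\rho$ and large $k$ we have $n-|J|\le k/8$ and $|J|\ge n/2$. Write $\avg$ for the average over $i\in J$. Every $\sigma$ in the support satisfies
\begin{equation}\label{eq:psismall}
\avg|\psi_i(\sigma)|\le1/10 .
\end{equation}

\paragraph{Step 2: $\phi$ usually acts linearly.}
Let $\Sigma_i=\E_{\pi_i}[\chi_J\chi_J^\top]$. Fact~\ref{fact:quad}, applied to rank-one projections, gives $\|\Sigma_i\|\le2+4K_i$. Hence $\|\Sigma_0\|$ and $\avg\|\Sigma_i\|$ are $O(V)$. By Cauchy--Schwarz, every function $w$ of $s$ with $|w|\le1$ satisfies
\begin{equation}\label{eq:grad}
\bigl\|\E_{\pi_i}[w\,\chi_J]\bigr\|_2\le\|\Sigma_i\|^{1/2}.
\end{equation}

Let $U=\sum_{l=1}^n\chi_l\sigma_l$, so that $b_s=\phi(U)$. Let $P_i=\Pr[|U|>k/4]$, where $s\sim\pi_i$ is independent of $\sigma$. The indices outside $J$ contribute at most $k/8$ to $|U|$. For the others, Fact~\ref{fact:quad} and~\eqref{eq:goodz} give
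\[
\E\langle\chi_J,\sigma_J\rangle^2=\E[\sigma_J^\top\Sigma_i\sigma_J]\le2n+16L\|\Sigma_i\| .
\]
By Markov's inequality and~\eqref{eq:params},
\begin{equation}\label{eq:tail}
P_0+\avg P_i=O\Bigl(\frac{n+LV}{k^2}\Bigr)=O(\rho/\ell).
\end{equation}

\paragraph{Step 3: predicting erased coordinates.}
Let $p=24L/|J|$, which is at most $1/2$ by~\eqref{eq:params}. Let $I\subseteq J$ contain each index independently with probability $p$. Define $\sigma^I\in\mathbb R^n$ by
\[
\sigma^I_l=0\ \ (l\in I),\qquad \sigma^I_l=\frac{\sigma_l}{1-p}\ \ (l\in J\setminus I),\qquad \sigma^I_l=\sigma_l\ \ (l\notin J).
\]
With $z$ fixed, \eqref{eq:psi} defines $\psi_i$ on all of $\mathbb R^n$. We show that $-\psi_i(\sigma^I)$ predicts $\sigma_i$ for $i\in I$.

Fix $i\in J$ and condition on $i\in I$. Then $\sigma^I-\sigma=-\sigma_ie_i+\xi$, where $\xi$ is supported on $J\setminus\{i\}$. Given $\sigma$, the entries of $\xi$ are independent, have mean zero and variance at most $2p$, and lie in $[-1,1]$. Expanding around $\sigma$ gives
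\begin{equation}\label{eq:taylor}
\psi_i(\sigma^I)+\sigma_i=\psi_i(\sigma)+\sigma_i\bigl(1-\partial_i\psi_i(\sigma)\bigr)+\langle\nabla\psi_i(\sigma),\xi\rangle+\mathrm{Rem}_i ,
\end{equation}
where $\mathrm{Rem}_i$ is the first-order Taylor remainder and
\[
\partial_l\psi_i(\sigma)=\E_{\pi_i}[\chi_i\chi_l\phi'(U)]-\E_{\pi_i}[\chi_i]\cdot\E_{\pi_0}[\chi_l\phi'(U)].
\]
We bound the last three terms of~\eqref{eq:taylor} in expectation over $\sigma$ and $I$.

For the second term, recall that $0\le\phi'\le1$ and $\phi'=1$ on $[-k/2,k/2]$. By~\eqref{eq:grad}, \eqref{eq:tail} and~\eqref{eq:params},
\[
\avg\E|1-\partial_i\psi_i(\sigma)|\le\avg P_i+\bigl(\|\Sigma_0\|/|J|\bigr)^{1/2}=O(\sqrt\rho).
\]

For the third term, the variance bound on $\xi$ and~\eqref{eq:grad} give
\[
\avg\E|\langle\nabla\psi_i(\sigma),\xi\rangle|\le\sqrt{2p}\,\avg\bigl(\|\Sigma_i\|^{1/2}+\|\Sigma_0\|^{1/2}\bigr)=O\bigl(\sqrt{LV/n}\bigr)=O(\sqrt\rho).
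\]

For the remainder, $\phi'$ is $(2/k)$-Lipschitz and constant on $[-k/2,k/2]$. So for every real $d$,
\[
|\phi(U+d)-\phi(U)-\phi'(U)d|\le\frac{d^2}{k}\,\I\bigl[|U|+|d|>k/2\bigr]\le\frac{d^2}{k}\,\I\bigl[|U|>k/4\bigr]+\frac{16d^4}{k^3}.
\]
We use this with $d=\sum_l\chi_l(\sigma^I_l-\sigma_l)$. For fixed $s$ and $\sigma$, this $d$ is $\pm1$ plus a sum of independent centered variables in $[-1,1]$ with total variance at most $48L$. Thus $\E_Id^2=O(L)$ and $\E_Id^4=O(L^2)$. Taking expectations under $\pi_i$ and $\pi_0$ and using~\eqref{eq:tail},
\[
\avg\E|\mathrm{Rem}_i|=O\Bigl(\frac Lk\cdot\frac\rho\ell+\frac{L^2}{k^3}\Bigr)=O(\rho^2).
\]

Together with~\eqref{eq:psismall}, these bounds show that for small enough $\rho$,
\begin{equation}\label{eq:predict}
\avg\E\bigl[\,|\psi_i(\sigma^I)+\sigma_i|\ \big|\ i\in I\,\bigr]\le\frac1{10}+O(\sqrt\rho)\le\frac15 .
\end{equation}

\paragraph{Step 4: counting entropy.}
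For fixed $I$ and $i\in I$, the guess $-\sign\psi_i(\sigma^I)$ depends only on the coordinates of $\sigma$ outside $I$. Let $\delta_{i,I}$ be the probability that it differs from $\sigma_i$. A wrong guess implies $|\psi_i(\sigma^I)+\sigma_i|\ge1$. So~\eqref{eq:predict} gives $\avg\E[\delta_{i,I}\mid i\in I]\le1/5$.

Let $\mathsf h$ be the binary entropy function. The chain rule, subadditivity and Fano's inequality give, for every $I$,
\[
\KL(\sigma)\ge\sum_{i\in I}\bigl(\ln2-\mathsf h(\delta_{i,I})\bigr).
\]
Average over $I$. Since $\mathsf h$ is concave and increasing on $[0,1/2]$, and $\ln2-\mathsf h(1/5)>1/6$,
\[
\KL(\sigma)\ge p|J|\bigl(\ln2-\mathsf h(1/5)\bigr)>4L .
\]
This contradicts~\eqref{eq:goodz}. \qed

\subsection{Proof of Claim~\ref{clm:candidate} (partitions that ignore the secret)}\label{app:candidate}

Let $\mu$ be the marginal of $\nu$ on blocks, and let $a(v)=\E_\nu[y\mid v]/\theta$, with $a(v)=0$ if $\mu(v)=0$. Since $|\theta b_s|\le1/10$, the normalizing constant $N_s$ of $\nu_s$ lies in $[0.9,1.1]$. Also, the $\nu_s$-probability of block $v$ lies between $\frac45\mu(v)$ and $\frac54\mu(v)$. For every function $w$ on blocks,
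\begin{equation}\label{eq:corr}
\E_{\nu_s}[y\,w(v)]=\frac{\theta}{N_s}\,\E_\mu\bigl[w(v)\,(a(v)+b_s(g_v))\bigr].
\end{equation}

Let $R_0=\{v:\mu(v)>\gamma^2/(4L)\}$, so that $|R_0|\le4L/\gamma^2\le me^{-L}$. We will round to independent random signs $\zeta_v$. For any coefficients with $|c_v|\le\frac54\mu(v)$, Hoeffding's inequality gives
\begin{equation}\label{eq:round}
\Pr\Bigl[\sum_{v\notin R_0}c_v(\zeta_v-\E\zeta_v)<-\gamma\Bigr]\le e^{-L},
\end{equation}
because $\sum_{v\notin R_0}c_v^2\le\gamma^2/(2L)$.

Apply Claim~\ref{clm:dichotomy} to the law of $g_v$ under $\mu$, with $a$ replaced by its conditional expectation given $g_v$. There are two cases.

\paragraph{Case 1: alternative (i) holds, or $\mu(R_0)\ge4\gamma$.}
Let $R=R_0\cup\{v:g_v\in B\}$ if (i) holds, and $R=R_0$ otherwise. Then $\mu(R)\ge4\gamma$ and $|R|\le3me^{-L}$. Define $h_\nu(v,y)=y$ for $v\in R$. For $v\notin R$, let $h_\nu(v,y)=\zeta_v$ be a uniform sign. This partition has two cells and splits only the blocks in $R$. For every secret, \eqref{eq:round} shows that with probability at least $1-e^{-L}$,
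\[
\E_{\nu_s}[y\,h_\nu]\ge\tfrac45\cdot4\gamma-\gamma\ge2\gamma .
\]

\paragraph{Case 2: otherwise.}
Now (ii) holds, with some $i$ and $f$, and $\mu(R_0)<4\gamma$. Let $\zeta_v$ have mean $f(g_v)$. Define $h_\nu(v,y)=(z_i(v),\zeta_v)$, where $z_i(v)$ is the coordinate $z_i$ of $g_v$. This partition has at most $2q\le C$ cells and splits no block.

Fix a secret satisfying~\eqref{eq:test}, and let $\beta_j$ be the sign of the $j$th expectation there. Give the cell $(j,\zeta)$ the label $\beta_j\zeta$. By~\eqref{eq:corr},
\[
\E_{\nu_s}\bigl[y\,\beta_{z_i(v)}f(g_v)\bigr]\ge\frac{\theta}{220}\ge13\gamma .
\]
Replacing $f(g_v)$ by $\zeta_v$ loses at most $2\cdot\frac54\cdot4\gamma=10\gamma$ on $R_0$. By~\eqref{eq:round}, it loses at most $\gamma$ elsewhere, except with probability $e^{-L}$. The remaining correlation is at least $2\gamma$. Adding the probability $e^{-L}$ that the secret violates~\eqref{eq:test} proves (b). \qed

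\subsection{Proofs of Claims~\ref{clm:excess} and~\ref{clm:leaf} (progress of ShiftBoost)}\label{app:upper}

\begin{proof}[Proof of Claim~\ref{clm:excess}]
The edge condition says that $\sum_j|\Phi_u(R_j)|\ge2\gamma\Lambda_u(R)$. Since $\sum_j\Phi_u(R_j)=\Phi_u(R)$,
\[
\sum_j\Phi_u^+(R_j)\ge\tfrac12\Phi_u(R)+\gamma\Lambda_u(R).
\]
From $\tanh\Delta=\gamma/2$ we get $\Phi_{u+\Delta}=\cosh\Delta\cdot(\Phi_u-\frac\gamma2\Lambda_u)$. Hence $\Phi^+_{u+\Delta}(R_j)\ge\Phi^+_u(R_j)-\frac\gamma2\Lambda_u(R_j)$. Summing over $j$ proves the claim.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:leaf}]
For $\eps\le1/2$ we have $\ln\frac{1+\eps}{1-\eps}\le2.2\eps\le\tau/2$, because $\tau\ge r\gamma/2\ge4.5\eps$. So the estimates distort the ratio of the two weights by a factor of at most $e^{\tau/2}$.

If $\Phi_\tau(R)>0$, then $W_+>e^{2\tau}W_-$ and the leaf passes the test. A leaf that fails the test therefore has $\Phi^+_\tau(R)=0$, and it leaves $Z$ unchanged. A leaf that passes has $W_+\ge e^\tau W_-$, and it decreases $Z$ by
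\[
W_+(1-e^{-\tau/2})-W_-(e^{\tau/2}-1)=(e^{\tau/2}-1)\bigl(W_+e^{-\tau/2}-W_-\bigr).
\]
The first factor is at least $\tau/2$. The second is nonnegative and at least $\Phi_\tau(R)$.
\end{proof}

\end{document}
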